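# The quadratic sparsity barrier in penalized hazards regression with bounded covariates, and a convex loss that removes it

Claude

*Autonomous unpublished manuscript*

**Abstract.** With bounded covariates and a well-conditioned information matrix, the theory of penalized Cox regression requires $n\gtrsim s^2\log p$ subjects to estimate $s$ nonzero coefficients out of $p$. We show that the partial likelihood itself is responsible. If $p\ge n^2$ and $s\log p\ll n\ll s^2\log p$, there is such a model, with time-dependent covariates, in which every global minimizer of the penalized partial likelihood misses the usual $\ell_1$ rate by a diverging factor. This holds for all symmetric monotone penalties, including the Lasso, SCAD, MCP and best subset selection.

We then add one convex term to the loss. For independent, identically distributed subjects with bounded covariates, we assume only a restricted eigenvalue bound on the Fisher information at the true coefficient. The Lasso with the new loss attains the rate $\sqrt{s\log p/n}$, up to a factor $\log n$, once $n\gtrsim s\log p\log^4n$. Suppose also that the restricted eigenvalues are bounded above, that $n\gg s\log p\log^8n$, and that the nonzero coefficients exceed a multiple of $\log n\sqrt{\log p/n}$. Then a polynomial-time folded-concave refinement matches the oracle linear expansion up to $o_P(\sqrt{s/n})$ in Euclidean norm.

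**Keywords**: Cox model, counting process, Fisher information, folded-concave penalty, restricted strong convexity, sparsity.

## 1 Introduction

Studies of survival time often record many more covariates than subjects. The standard tool for finding the relevant ones is the penalized Cox estimator

$$\hat\beta\in\arg\min_{\beta\in\mathbb R^p}\{\mathcal L(\beta)+P(\beta)\},\tag{1.1}$$

where $\mathcal L$ is the negative log partial likelihood. Folded-concave penalties such as SCAD (Fan and Li, 2001) and MCP (C.-H. Zhang, 2010) reduce the bias of the Lasso, but make (1.1) nonconvex. Fan, Gong and Sun (2021) asked whether its global minimizer can still be computed. Their approach is localization: the loss is strongly convex along sparse directions in an $\ell_1$ ball around the true coefficient $\beta^*$, and a Lasso stage enters that ball.

Localization has a price. Let the covariates be bounded by one and let $\beta^*$ have $s$ nonzero entries. On an $\ell_1$ ball of radius $r$, the Hessian stays within a factor $e^{4r}$ of its value at $\beta^*$. The $\ell_1$ error of the Lasso is of order $s\sqrt{\log p/n}$, so the argument needs

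$$n\gtrsim s^2\log p.\tag{1.2}$$

The same requirement arises again when the sample Hessian is compared with its population version. In contrast, least squares with bounded, well-conditioned covariates needs only $n\gtrsim s$ up to logarithms (Rudelson and Zhou, 2013). Does (1.2) come from the proofs, from the estimator, or from the model?

We show that it comes from the estimator.

1. **Below (1.2), the global optimum can be the wrong target.** For $p\ge n^2$ and $s\log p\ll n\ll s^2\log p$, we construct a well-conditioned model whose bounded covariates change once in time. For every symmetric monotone penalty, every solution of (1.1) has $\ell_1$ error of order at least $\min\{s^2\log p/n,\sqrt s\}$ (Theorem 5).

2. **A convex modification of the loss removes the barrier.** We add a quadratic charge whenever the fit makes an observed failure extremely surprising. For i.i.d. subjects with bounded covariates, a restricted eigenvalue bound on the Fisher information at the single point $\beta^*$ then suffices. The Lasso rate holds, up to a factor $\log n$, once $n\gtrsim s\log p\log^4n$ (Theorem 3). We place no further condition on the size of $\beta^*$, the relative risks, the length of follow-up, or the tails of linear combinations of covariates.

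3. **For strong signals, no logarithm is lost in the rate.** Assume also an upper eigenvalue bound, $n\gg s\log p\log^8n$, and signals above a multiple of $\log n\sqrt{\log p/n}$. A folded-concave refinement then attains the oracle rate $\sqrt{s/n}$ with the oracle's leading term (Theorem 4).

Section 2 defines the method. Section 3 gives the two curvature theorems that replace localization. Section 4 contains the statistical and computational results, and Section 5 discusses their limits. The main proofs are in the appendix.

**Related Work.** Tibshirani (1997) and Fan and Li (2002) brought the Lasso and SCAD to Cox's model, and Bradic, Fan and Jiang (2011) treated concave penalties in high dimensions. The closest results to ours are those of Huang et al. (2013) and Fan, Gong and Sun (2021). Both allow bounded time-dependent covariates and both need (1.2). The bounds of Kong and Nan (2014) and Nishiyama (2026) involve exponentials of a norm of the coefficient vector.

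For logistic regression, self-concordance arguments also give a quadratic dependence on $s$ (Bach, 2010; Ostrovskii and Bach, 2021). A nearly linear dependence is known when all linear combinations of the covariates are uniformly sub-Gaussian (Negahban et al., 2012; Bellec and Kuchibhotla, 2019). Bounded coordinates do not imply this. Another known source of curvature is to confine the linear predictor to a bounded interval (Rigollet, 2012), which requires the true predictor to lie there. The lower bounds for penalized least squares of Zhang, Wainwright and Jordan (2017) and Pathak and Ma (2024) use ill-conditioned designs, whereas ours is well conditioned.

Our proofs borrow Maurey's sampling argument (Pisier, 1981). We apply it one scale at a time, as in the margin bounds of Schapire et al. (1998) and the restricted isometry proofs of Bourgain (2014) and Haviv and Regev (2017). The reweighting scheme and its contraction argument follow Zou and Li (2008), T. Zhang (2010) and Fan et al. (2018).

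**Notation.** We write $S$ for the support of $\beta^*$, $s=|S|\ge1$, $\lambda_n=\sqrt{\log p/n}$ and $x_+=\max(x,0)$. Throughout, $p\ge n\ge3$. The letters $c$ and $C$ denote positive absolute constants whose values may change. Vectors indexed by a subset of coordinates are padded with zeros when needed.

## 2 Methodology

Subject $i$ has a counting process $N_i$ with at most one jump, a predictable at-risk indicator $Y_i$, and predictable covariates $X_i(t)\in\mathbb R^p$. In Cox's model the compensator of $N_i$ is

$$\int_0^t r_i\,d\Lambda_0,\qquad r_i(t)=Y_i(t)\exp\{X_i(t)^\top\beta^*\},$$

where $\Lambda_0$ is a continuous cumulative baseline hazard. This covers censoring that is independent of failure given the covariates.

**Condition 1.** The triples $(N_i,Y_i,X_i)$, $i\le n$, are i.i.d., and $\sup_t\|X_i(t)\|_\infty\le1$.

Any other bound on the covariates reduces to this one by rescaling. Let $\mathcal D$ be the set of subjects seen to fail, and let $T_i$ be the failure time of $i\in\mathcal D$. Up to an additive constant, the negative log partial likelihood is

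$$\mathcal L(\beta)=\frac1n\sum_{i\in\mathcal D}\ell_i(\beta),\qquad 
\ell_i(\beta)=\log\frac{\sum_jY_j(T_i)e^{X_j(T_i)^\top\beta}}{\sum_jY_j(T_i)}-X_i(T_i)^\top\beta .$$

Each $\ell_i$ is convex, with $\ell_i(0)=0$ and $\ell_i\ge-\log n$.

To see what can go wrong, consider a unit vector $u$ such that $X^\top u=-\sqrt s$ for a fraction $1/s$ of the subjects and $X^\top u=0$ for the rest. The information in direction $u$ is of order one. However, lowering a subject's log hazard costs only linearly, so moving to $\beta^*+tu$ raises the loss by about $\min(t^2,t/\sqrt s)$. The slope $1/\sqrt s$ is smaller than the pull $\lambda_n\sqrt s$ of the penalty precisely when (1.2) fails.

We restore quadratic growth by using

$$\mathcal L_\kappa(\beta)=\frac1n\sum_{i\in\mathcal D}\Big[\ell_i(\beta)+\tfrac12\{\ell_i(\beta)-\kappa\}_+^2\Big].\tag{2.1}$$

This loss is convex and continuously differentiable. The new term acts only when a subject who failed is assigned less than $e^{-\kappa}$ times the average risk in its risk set. All results hold for either of the following choices of $\kappa$ and of an associated factor $K$.

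- **Universal choice:** $\kappa=1+2\log n$ and $K=2+3\log n$.
- **Bounded choice:** if $|X_i(t)^\top\beta^*|\le B$ for a known $B\le\log n$, then $\kappa=1+2B$ and $K=2+4B$.

**Proposition 1.** With probability at least $1-1/n$,

$$\kappa+1-K\le\ell_i(\beta^*)\le\kappa-1\quad\text{for all }i\in\mathcal D.\tag{2.2}$$

*Proof.* Only the upper bound for the universal choice needs proof. Put $\pi_i=r_i/\sum_jr_j$. Then $e^{\ell_i(\beta^*)}$ is the value of $1/(\pi_i\sum_jY_j)$ at $T_i$. Replacing $dN_i$ by its compensator gives

$$\mathbb E\sum_{i\in\mathcal D}e^{\ell_i(\beta^*)}=\mathbb E\int\sum_jr_j\,d\Lambda_0=\mathbb E|\mathcal D|\le n.$$

Apply Markov's inequality. ∎

Let $\lambda=64\lambda_n$, and let $p_\lambda$ be SCAD or MCP with parameter $a>2$. Its derivative $p'_\lambda:[0,\infty)\to[0,\lambda]$ equals $\lambda$ at zero, is $2/a$-Lipschitz, and vanishes on $[a\lambda,\infty)$.

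**Algorithm 1.** Set $\hat\beta^0=0$. For $m=1,2,\dots$, let $\hat\beta^m$ be any point at which the convex function

$$\mathcal L_\kappa(\beta)+\sum_{j=1}^pp'_\lambda(|\hat\beta^{m-1}_j|)\,|\beta_j|\tag{2.3}$$

has a subgradient of $\ell_\infty$ norm at most $1/n$.

Thus $\hat\beta^1$ is the Lasso for the loss (2.1). With the universal choice, it involves no unknown quantity.

## 3 Curvature without Localization

Let $H=\nabla^2\mathcal L(\beta^*)$ be the observed information and $\Sigma=\mathbb EH$ the Fisher information per subject. The score $U=-n\nabla\mathcal L(\beta^*)$ has mean zero and covariance $n\Sigma$.

**Condition 2.** For some $\mu>0$, we have $u^\top\Sigma u\ge\mu\|u\|_2^2$ for all $u$ in the cone $\mathcal C=\{u:\|u\|_1\le9\sqrt s\|u\|_2\}$.

Necessarily $\mu\le1$. An entrywise comparison of $H$ with $\Sigma$ leaves an error of order $\lambda_n\|u\|_1^2$. The first theorem reduces this to nearly $\lambda_n^2\|u\|_1^2$, even if the risk sets are dominated by a few subjects.

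**Theorem 1.** Assume Condition 1 and let $\eta\in(0,1]$. With probability at least $1-C/n$, for all $u\in\mathbb R^p$,

$$|u^\top(H-\Sigma)u|\le\eta\,u^\top\Sigma u+\frac{C\log p\log^4n}{\eta^3n}\|u\|_1^2 .$$

The second theorem carries the curvature at $\beta^*$ to distant points. Define

$$D(u)=\mathcal L(\beta^*+u)-\mathcal L(\beta^*)-\langle\nabla\mathcal L(\beta^*),u\rangle,\qquad\Delta_i(u)=\ell_i(\beta^*+u)-\ell_i(\beta^*).$$

**Theorem 2.** Assume Condition 1. With probability at least $1-C/n$, for all $K\ge1$ and all $u$ with $\|u\|_1\le n$,

$$u^\top Hu\le C\Big[K\,D(u)+\frac1n\sum_{i\in\mathcal D}\{\Delta_i(u)-K\}_+^2+\frac{\log p\log^2n}{n}\|u\|_1^2\Big].$$

In words, the partial likelihood can lose curvature only by badly underestimating some hazards. If it does so often, some of the affected subjects fail, and their terms $\ell_i$ become large. The second term in the bracket records this, and (2.1) adds it back.

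Call $\beta^\circ$ a *reference point* if it is supported in $S$ and $|X_j(T_i)^\top(\beta^\circ-\beta^*)|\le1/2$ for all $i\in\mathcal D$ and $j\le n$. In particular, $\beta^*$ is a reference point.

**Corollary 1.** Assume Conditions 1 and 2, and

$$n\ge C\mu^{-1}s\log p\log^4n.\tag{3.1}$$

With probability at least $1-C/n$, every reference point $\beta^\circ$ satisfies $\nabla\mathcal L_\kappa(\beta^\circ)=\nabla\mathcal L(\beta^\circ)$ and

$$\mathcal L_\kappa(\beta^\circ+u)-\mathcal L_\kappa(\beta^\circ)-\langle\nabla\mathcal L(\beta^\circ),u\rangle\ge\alpha\|u\|_2^2,\qquad\alpha=c\mu/K,\tag{3.2}$$

for all $u\in\mathcal C$ with $\|u\|_1\le n$.

The $\ell_1$ radius here is $n$, where localization allows only a constant radius.

## 4 Theoretical Results

### 4.1 Statistical Properties

**Theorem 3.** Assume Conditions 1 and 2 and (3.1). With probability at least $1-C/n$, the following hold.

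(a) The first stage satisfies

$$\|\hat\beta^1-\beta^*\|_2\le\frac{CK}\mu\sqrt{\frac{s\log p}n},\qquad\|\hat\beta^1-\beta^*\|_1\le\frac{CK}\mu\,s\sqrt{\frac{\log p}n}.$$

(b) Let $a\ge CK/\mu$, and let $s_0$ be the number of $j\in S$ with $|\beta_j^*|<a\lambda$. For every $m\ge1$,

$$\|\hat\beta^m-\beta^*\|_2\le\frac{CK}\mu\Big(\frac{\|U_S\|_2+\sqrt s}n+\lambda\sqrt{s_0}+2^{-m}\lambda\sqrt s\Big).$$

We have $\mathbb E\|U_S\|_2^2\le ns$. So if $s_0=0$, the error is $O_P(K\mu^{-1}\sqrt{s/n})$ after $O(\log\log p)$ stages. For a fixed bound $B$, the factor $K$ is constant. In general it is of order $\log n$, and the next theorem removes it.

**Theorem 4 (Oracle expansion).** Assume Conditions 1 and 2, and $u^\top\Sigma u\le\bar\mu\|u\|_2^2$ on $\mathcal C$, with $\mu$ and $\bar\mu$ fixed. Suppose that $s\log p\log^8n=o(n)$, $a\ge CK/\mu$ and $\min_{j\in S}|\beta_j^*|\ge2a\lambda$. Then, for $m\ge\log_2n$,

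$$\big\|\hat\beta^m-\beta^*-\Sigma_{SS}^{-1}U_S/n\big\|_2=o_P\big(\sqrt{s/n}\big).$$

In particular, $\|\hat\beta^m-\beta^*\|_2=O_P(\sqrt{s/n})$.

The leading term has mean zero and covariance exactly $\Sigma_{SS}^{-1}/n$. This is the inverse information of the partial likelihood when $S$ is known.

### 4.2 The Barrier for the Partial Likelihood

Call $P:\mathbb R^p\to[0,\infty]$ *symmetric monotone* if $P(0)<\infty$, $P$ is invariant under permutations of coordinates, and $P(\beta')\le P(\beta)$ whenever $|\beta'_j|\le|\beta_j|$ for all $j$. The Lasso, elastic net, SLOPE, SCAD, MCP and $\ell_0$ penalties qualify at all tuning values. So does the constraint $\|\beta\|_0\le k$.

**Theorem 5.** Let $n\to\infty$ with $s$ even, $p\ge n^2$, $s\log p=o(n)$ and $n=o(s^2\log p)$. There are Cox models with time-dependent covariates and $\|\beta^*\|_0=s$ such that:

- Condition 1 holds, and all eigenvalues of $\Sigma$ lie in $[c,C]$;
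- $|X_i(t)^\top\beta^*|\le1$, and $\min_{j\in S}|\beta_j^*|/\lambda_n\to\infty$.

In these models, with probability tending to one and simultaneously for all symmetric monotone $P$, every global minimizer $\hat\beta$ of $\mathcal L+P$ satisfies

$$\|\hat\beta-\beta^*\|_1\ge c\min\Big\{\frac{s^2\log p}n,\sqrt s\Big\}.$$

If also $\|\hat\beta\|_0\le n/\log p$, then $\|\hat\beta-\beta^*\|_2\ge c\min\{s^{3/2}\log p/n,\,1\}$.

The $\ell_1$ bound exceeds $s\lambda_n$ by a diverging factor. Under (1.2), the Lasso does attain $s\lambda_n$ in models of this kind (Huang et al., 2013), so the order $s^2\log p$ is sharp. Since the theorem is simultaneous in $P$, it covers every data-driven tuning rule. It applies both to the initializer and to the global target of the algorithm of Fan, Gong and Sun (2021).

For example, take $s\asymp n^{3/4}$ and $p=n^2$. Best subset selection with the correct $s$ is then inconsistent in $\ell_2$. In the same model, Algorithm 1 has error $O_P(n^{-1/8})$.

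### 4.3 Computational Theory

The soft-thresholding iteration used for the partial likelihood applies to (2.3) unchanged.

**Proposition 2.** Assume Condition 1 and $\lambda\le1$. Proximal gradient descent on (2.3), started at zero with step size $1/(Cp\log n)$, meets the stopping rule of Algorithm 1 within $O(n^2p\log^2n)$ iterations.

This bound is crude. It shows that the estimators in Theorems 3 and 4, with $O(\log n)$ stages, take polynomially many arithmetic operations.

## 5 Discussion

With bounded covariates, the Fisher information at the truth suffices for sparse Cox regression at a nearly linear sample size. The partial likelihood can fail to use this information because it charges too little for underestimating the hazard of a small group.

Several questions remain. We do not know whether the factor $\log n$ in Theorem 3(a) can be avoided in polynomial time when the linear predictor is unbounded. We have not optimized the logarithms in the sample size. Theorem 4 is an $\ell_2$ expansion and does not assert exact support recovery. Theorem 5 uses time-dependent covariates, and it does not cover local minimizers or penalties with unequal coordinate weights.

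## Appendix A. Technical Lemmas

Write $\bar N=\sum_iN_i$, $M_i=N_i-\int r_i\,d\Lambda_0$ and $\pi_i=r_i/\sum_jr_j$. Quantities attached to an empty risk set are zero. For $v_i=X_i^\top w$ and $\bar v=\sum_i\pi_iv_i$,

$$w^\top U=\sum_i\int(v_i-\bar v)\,dM_i,\qquad n\,w^\top Hw=\int\sum_i\pi_i(v_i-\bar v)^2\,d\bar N.$$

Let $\psi(y)=e^{-y}-1+y$, which satisfies $\psi(y)\ge y^2/(2+y_+)$. The contribution of one failure to $nD(w)$ is

$$\log\sum_j\pi_je^{v_j}-\bar v=\min_{z\in\mathbb R}\sum_j\pi_j\psi(z-v_j),\tag{A.1}$$

and the minimum is attained at $z=\log\sum_j\pi_je^{v_j}$.

**Lemma 1.** Let $x>0$ and let $f_i$ be predictable with values in $[0,1]$. Put $O=\sum_i\int f_i\,dN_i$ and $E=\sum_i\int f_ir_i\,d\Lambda_0$.

(i) For $\eta\in(0,1]$, $|O-E|\le\eta E+x/\eta$ with probability at least $1-2e^{-x}$.

(ii) $\int\sum_i\pi_if_i\,d\bar N\le3O+8x$ with probability at least $1-4e^{-x}$.

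(iii) For fixed $w$ and $V>0$,
$$\mathbb P\{|w^\top U|>3\sqrt{nVx}+4\|w\|_1x,\ w^\top Hw\le V\}\le4e^{-x}.$$

*Proof.* For predictable $|h_i|\le1$, the process $\exp\{\sum_i\int h_i\,dN_i-\sum_i\int(e^{h_i}-1)r_i\,d\Lambda_0\}$ is a nonnegative local martingale (Andersen et al., 1993). Since $e^h-1-h\le h^2$ for $|h|\le1$,

$$\mathbb P\Big\{\sum_i\int h_i\,dM_i>\sum_i\int h_i^2r_i\,d\Lambda_0+x\Big\}\le e^{-x}.\tag{A.2}$$

Taking $h_i=\pm\eta f_i$ gives (i). The left side of (ii) also has compensator $E$, so two uses of (i) with $\eta=1/2$ give (ii).

The predictable variation of $w^\top U$ is the compensator of $nw^\top Hw$, whose integrand lies in $[0,\|w\|_1^2]$. When $w^\top Hw\le V$, part (i) bounds this variation by $Q_0=2nV+4\|w\|_1^2x$, outside an event of probability $2e^{-x}$. Now (A.2) with $h_i=\pm\sqrt{x/Q_0}\,(v_i-\bar v)$ gives $|w^\top U|\le2\sqrt{Q_0x}$. This proves (iii). ∎

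Taking coordinate vectors, $V=1$ and $x=2\log p$, we find that if $\lambda_n\le1$, then

$$\|\nabla\mathcal L(\beta^*)\|_\infty\le13\lambda_n\le\lambda/4\quad\text{with probability at least }1-4/n.\tag{A.3}$$

**Lemma 2 (Maurey).** For $0<\rho\le R$ there is a deterministic set $\mathcal N(R,\rho)$ with
$$\log|\mathcal N(R,\rho)|\le C(R/\rho)^2\log n\log p$$
and the following property. For every $u$ with $\|u\|_1\le R$ and every finite measure on $[-1,1]^p$, there is $w\in\mathcal N(R,\rho)$ such that $\{z:|z^\top(w-u)|>\rho\}$ carries at most a fraction $n^{-3}$ of the mass.

*Proof.* The vector $u$ is the mean of a distribution on $\{0,\pm Re_1,\dots,\pm Re_p\}$. Let $w$ be the average of $k=\lceil8(R/\rho)^2\log n\rceil$ independent draws. It takes at most $(2p+1)^k$ values. Hoeffding's inequality gives $\mathbb P\{|z^\top(w-u)|>\rho\}\le2n^{-4}$ for each $z$. Integrate over $z$. ∎

The next lemma is a variant of concentration for self-bounding functions (Boucheron, Lugosi and Massart, 2013) that does not need monotonicity.

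**Lemma 3.** Let $F$ and $Z\ge0$ be integrable symmetric statistics of $n$ i.i.d. variables. Let $F^{(i)}$ and $Z^{(i)}$ be the same statistics computed without variable $i$. Suppose that, for both $G=F$ and $G=Z$,

$$|G-G^{(i)}|\le b\ \text{ for all } i,\qquad\sum_i|G-G^{(i)}|\le3Z.$$

Then for $\eta\in(0,1]$ and $x>0$, with probability at least $1-3e^{-x}$,
$$|F-\mathbb EF|\le\eta\,\mathbb EZ+Cbx\log n/\eta.$$

*Proof.* Let $\mathbb E_i$ denote expectation given the first $i$ variables. The Doob martingale of $G$ has increments $(\mathbb E_i-\mathbb E_{i-1})(G-G^{(i)})$, which are bounded by $2b$. The variables $i,\dots,n$ are exchangeable, so the conditional variance of the $i$th increment is at most

$$b\,\mathbb E_{i-1}|G-G^{(i)}|\le\frac{3b\,\mathbb E_{i-1}Z}{n-i+1}.$$

Put $m=2\mathbb EZ+56bx\log n$. Up to and including the first index with $\mathbb E_iZ>m$, the accumulated variance is at most $v=6bm\log n$.

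By Freedman's (1975) inequality, the probability of rising by $y$ while the accumulated variance is at most $v$ is at most $\exp\{-y^2/(2v+4by)\}$. With $G=Z$ and $y=m/2$, this gives $\mathbb P(\max_i\mathbb E_iZ>m)\le e^{-x}$. Applied to $\pm F$, it then gives $|F-\mathbb EF|\le C(\sqrt{vx}+bx)$ with probability at least $1-3e^{-x}$. The claim follows from the arithmetic–geometric mean inequality. ∎

## Appendix B. Proof of Theorem 1

Define a random measure $\nu$ on $[-1,1]^p$ by placing, at each failure time, mass $\pi_i\pi_j$ on $(X_i-X_j)/2$ for every pair $(i,j)$. Let $\bar\nu=\mathbb E\nu$. Both measures have mass at most $n$, and

$$n\,u^\top Hu=2\int(z^\top u)^2\,d\nu,\qquad n\,u^\top\Sigma u=2\int(z^\top u)^2\,d\bar\nu.$$

**Step 1: one direction and one scale.** Fix $w$, $L>0$, and an even function $g:\mathbb R\to[0,1]$ that vanishes on $[-L/2,L/2]$. Put $v_i=X_i^\top w/2$. For a set $I$ of subjects define, at each time,

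$$q_g(I)=\frac{\sum_{i,j\in I}r_ir_j\,g(v_i-v_j)}{\sum_{i\in I}r_i}.$$

Then $F=\int q_g([n])\,d\Lambda_0$ is the compensator of $\int g(z^\top w)\,d\nu$.

Let $h$ and $h'$ be the indicators of $|\cdot|>L/2$ and $|\cdot|>L/4$. Put $q^*=\max_Iq_h(I)$ and $Z=\int q^*\,d\Lambda_0$. The triangle inequality gives

$$h(v_j-v_l)\le\sum_i\pi_i\{h'(v_j-v_i)+h'(v_l-v_i)\}.$$

Hence $q^*\le2q_{h'}([n])$, and $\mathbb EZ\le2\bar\nu\{|z^\top w|>L/4\}$.

For $i\in I$, write $\pi_i^I=r_i/\sum_{j\in I}r_j$. Since $g(0)=0$,

$$q_g(I)-q_g(I\setminus\{i\})=2r_i\sum_{j\in I}\pi^I_j\,g(v_i-v_j)-\pi^I_i\,q_g(I\setminus\{i\}).\tag{B.1}$$

The two terms on the right lie in $[0,2r_i]$ and $[0,r_i]$. Their sums over $i\in I$ are at most $2q^*$ and $q^*$, because $g\le h$.

Deleting subject $i$ cannot increase $q^*$. Applying (B.1) to $h$ and a maximizing set $I$ shows that the decrease is at most $2r_i$, and that these decreases sum to at most $2q^*$. After integration in time, $F$ and $Z$ therefore satisfy the inequalities of Lemma 3, with $2E_i$ in place of $b$, where $E_i=\int r_i\,d\Lambda_0$.

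Lemma 1(i) gives $\mathbb P(E_i>2+4x)\le2e^{-x}$. Set $r_i$ to zero once its integral reaches $2+20\log n$. The truncated subjects are i.i.d., and the pathwise bounds above now hold with $b\le C\log n$.

Truncation has no effect on an event $\mathcal A$ of probability at least $1-2n^{-4}$, which does not depend on $w$ or $g$. Both $F$ and $Z$ are at most $\sum_iE_i$, so by Cauchy–Schwarz their means change by at most $C$. Combining Lemma 3 with Lemma 1(i), for $x\ge1$ we obtain

$$\Big|\int g(z^\top w)\,d(\nu-\bar\nu)\Big|\le C\eta\,\bar\nu\{|z^\top w|>L/4\}+\frac{Cx\log^2n}{\eta}\tag{B.2}$$

on $\mathcal A$, outside an event of probability $5e^{-x}$.

**Step 2: all directions.** By homogeneity, take $\|u\|_1=1$. Let $L$ range over $1,1/2,\dots,2^{-J}$, where $J=\lceil\log_4n\rceil$. Define

$$\varphi_L(y)=\min\{1,(2|y|/L-1)_+\},\qquad g_L(y)=\frac{y^2\{\varphi_L(y)-\varphi_{2L}(y)\}}{4L^2}.$$

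Each $g_L$ takes values in $[0,1]$, vanishes on $[-L/2,L/2]$, and is $C/L$-Lipschitz. By telescoping, $|y^2-\sum_L4L^2g_L(y)|\le1/n$ for $|y|\le1$.

Apply (B.2) to each $g_L$ and each $w\in\mathcal N(1,\eta L/8)$, with $x=C(\eta L)^{-2}\log n\log p$. All these bounds hold together with probability at least $1-C/n$.

Given $u$ and $L$, choose $w$ by Lemma 2 for the measure $\nu+\bar\nu$. Outside a set of mass at most one, $|z^\top(w-u)|\le\eta L/8$. At such $z$,

$$|g_L(z^\top u)-g_L(z^\top w)|\le C\eta\,1\{|z^\top u|>L/8\},\qquad1\{|z^\top w|>L/4\}\le1\{|z^\top u|>L/8\}.$$

Consequently,

$$\Big|\int g_L(z^\top u)\,d(\nu-\bar\nu)\Big|\le C\eta\,(\nu+\bar\nu)\{|z^\top u|>L/8\}+\frac{C\log p\log^3n}{\eta^3L^2}.$$

Multiply by $4L^2$ and sum over the $O(\log n)$ scales. Since $\sum_LL^21\{|y|>L/8\}\le Cy^2$,

$$|u^\top(H-\Sigma)u|\le C\eta\,u^\top(H+\Sigma)u+\frac{C\log p\log^4n}{\eta^3n}.$$

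Write $H+\Sigma=2\Sigma+(H-\Sigma)$ and replace $\eta$ by a small constant multiple of itself. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Define the predictable processes

$$y_j(t;u)=\log\sum_l\pi_l(t)e^{X_l(t)^\top u}-X_j(t)^\top u.$$

They satisfy $y_i(T_i;u)=\Delta_i(u)$ and $|y_j|\le2\|u\|_1$. By (A.1), and because a variance is at most a second moment,

$$nD(u)=\int\sum_j\pi_j\psi(y_j)\,d\bar N,\qquad n\,u^\top Hu\le\int\sum_j\pi_jy_j^2\,d\bar N.\tag{C.1}$$

We control the large values of $y_j$ through
$$G(y)=\int\sum_j\pi_j1\{y_j(t;u)>y\}\,d\bar N\le n.$$

For each integer $1\le R\le n$, each power of two $L\in[1,R]$, and each $w\in\mathcal N(R,L/2)$, apply Lemma 1(ii) with
$$f_j=1\{y_j(t;w)>2L\},\qquad x=C(R/L)^2\log n\log p.$$
All these bounds hold together with probability at least $1-C/n$.

Now let $\|u\|_1\le n$, let $L\in[1,\|u\|_1]$ be a power of two, and put $R=\lceil\|u\|_1\rceil$. Apply Lemma 2 to the counting measure on the at most $n^2$ vectors $X_j(T_i)$. It gives a $w$ with $|X_j(T_i)^\top(w-u)|\le L/2$ for all of them. Thus $|y_j(T_i;w)-y_j(T_i;u)|\le L$, and

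$$G(3L)\le3\,\#\{i\in\mathcal D:\Delta_i(u)>L\}+\frac{C\|u\|_1^2\log n\log p}{L^2}.\tag{C.2}$$

Let $L_0\in[2K,4K)$ be a power of two. If $y\le3L_0$, then $y^2\le14K\psi(y)$. Splitting larger values into dyadic ranges, (C.1) gives

$$n\,u^\top Hu\le14Kn\,D(u)+36\sum_{L\ge L_0}L^2G(3L),$$

where the sum is over powers of two.

The terms with $L>\|u\|_1$ vanish. Those with $L\le\|u\|_1/\sqrt n$ contribute at most $C\|u\|_1^2$ in total, since $G\le n$. For the remaining $O(\log n)$ terms, use (C.2) and

$$\sum_{L\ge L_0}L^21\{\Delta>L\}\le\tfrac43\Delta^21\{\Delta>2K\}\le\tfrac{16}3(\Delta-K)_+^2.$$

This proves the theorem. ∎

**Proof of Corollary 1.** Work on the events of Proposition 1, Theorem 2, and Theorem 1 with $\eta=1/2$.

For a reference point, $|\ell_i(\beta^\circ+u)-\ell_i(\beta^*+u)|\le1$ for all $u$. By (2.2), $\ell_i(\beta^\circ)\le\kappa$, so the added term and its gradient vanish at $\beta^\circ$. Also by (2.2), $\ell_i(\beta^\circ+u)-\kappa\ge\Delta_i(u)-K$.

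At every failure time, the risk-set weights at $\beta^\circ$ are at least $e^{-1}\pi_j$. By (A.1), the left side of (3.2) is therefore at least

$$e^{-1}D(u)+\frac1{2n}\sum_{i\in\mathcal D}\{\Delta_i(u)-K\}_+^2 .$$

Theorems 1 and 2 bound this below by

$$\frac cK\Big(\frac12u^\top\Sigma u-\frac{C\log p\log^4n}n\|u\|_1^2\Big).$$

For $u\in\mathcal C$, condition (3.1) makes the bracket at least $\mu\|u\|_2^2/4$. ∎

## Appendix D. Proofs of Theorems 3 and 4

**Lemma 4.** Work on the event of Corollary 1. For a reference point $\beta^\circ$, put $g=\nabla\mathcal L(\beta^\circ)$ and

$$E=\|g_S\|_2+\big\|(|g_{S^c}|-\lambda/4)_+\big\|_2+\|p'_\lambda(|\beta_S^\circ|)\|_2+\sqrt s/n .$$

Suppose that $E\le2\lambda\sqrt s$. Then

$$\hat\beta^m-\beta^\circ\in\mathcal C,\qquad\|\hat\beta^m-\beta^\circ\|_2\le(2E+2^{1-m}\lambda\sqrt s)/\alpha$$

for $m=1$. If $a\ge4/\alpha$, this holds for all $m\ge1$.

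*Proof.* Let $d_m=\|p'_\lambda(|\hat\beta^m|)-p'_\lambda(|\beta^\circ|)\|_2$, so that $d_0\le\lambda\sqrt s$. Suppose that $d_{m-1}\le2\lambda\sqrt s$. Put $u=\hat\beta^m-\beta^\circ$, and let $D^\circ(u)\ge0$ be the left side of (3.2).

By the stopping rule, the value of (2.3) at $\hat\beta^m$ exceeds its value at $\beta^\circ$ by at most $\|u\|_1/n$. With $w_j=p'_\lambda(|\hat\beta_j^{m-1}|)$, this gives

$$D^\circ(u)\le-\langle g,u\rangle+\sum_{j\in S}w_j|u_j|-\sum_{j\notin S}w_j|u_j|+\|u\|_1/n.$$

Replace $w_j$ by $p'_\lambda(|\beta_j^\circ|)$, which equals $\lambda$ off $S$, at a cost of $d_{m-1}\|u\|_2$. Since $1/n\le\lambda/4$,

$$D^\circ(u)+\tfrac\lambda2\|u_{S^c}\|_1\le(E+d_{m-1})\|u\|_2\le4\lambda\sqrt s\|u\|_2.\tag{D.1}$$

Hence $u\in\mathcal C$. By convexity, (D.1) also holds for $tu$ when $0<t\le1$. If $\|u\|_1>n$, choose $t$ with $\|tu\|_1=n$. Then (3.2) gives $n\le36\lambda s/\alpha$, which contradicts (3.1) because $\lambda\le1$ and $K\le C\log n$.

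So (3.2) applies to $u$, and $\|u\|_2\le(E+d_{m-1})/\alpha$. If $a\ge4/\alpha$, then $d_m\le(2/a)\|u\|_2\le(E+d_{m-1})/2$. By induction, $d_m\le2\lambda\sqrt s$ and $d_m\le E+2^{-m}\lambda\sqrt s$ for all $m$. ∎

**Proof of Theorem 3.** Take $\beta^\circ=\beta^*$. On the event (A.3), the second term of $E$ vanishes, and

$$E\le(\|U_S\|_2+\sqrt s)/n+\lambda\sqrt{s_0}\le2\lambda\sqrt s.$$

Both parts follow from Lemma 4 and the definition of $\mathcal C$. ∎

**Proof of Theorem 4.** In this proof $C$ may depend on $\mu$ and $\bar\mu$, and all statements hold with probability tending to one. Put

$$u_0=\Sigma_{SS}^{-1}U_S/n,\qquad\beta^\circ=\beta^*+u_0,\qquad\eta=(s\log p\log^4n/n)^{1/4}.$$

Then $\|u_0\|_2=O_P(\sqrt{s/n})$ and $K\eta\to0$. Theorem 1 gives

$$|w^\top(H-\Sigma)w|\le C\eta\|w\|_2^2\quad\text{whenever }\|w\|_0\le2s.\tag{D.2}$$

*Step 1: $\beta^\circ$ is a reference point.* By Lemma 1(ii), $W_i=\int\pi_i\,d\bar N\le C\log n$ for all $i$. Fix $i$ and $j$. Let $U'$ and $nH'$ be the score and the total observed information computed without these subjects.

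At the failure of any other subject, the deletion changes the weights $\pi$ by at most $2(\pi_i+\pi_j)$ in $\ell_1$ norm. So every entry of $U-U'$ and of $n(H-H')$ is bounded by $C(1+W_i+W_j)\le C\log n$.

If $i\in\mathcal D$, put $w=\Sigma_{SS}^{-1}X_j(T_i)_S$. Then $X_j(T_i)^\top u_0=w^\top U/n$, with $\|w\|_2\le C\sqrt s$ and $\|w\|_1\le Cs$. By (D.2),
$$w^\top H'w\le Cs+Cs^2\log n/n\le Cs.$$

The vector $w$ depends only on subjects $i$ and $j$. Condition on them, and apply Lemma 1(iii) to the other subjects with $x=3\log n$. Add $|w^\top(U-U')|\le Cs\log n$ and take a union bound over $i,j$. This gives

$$\max_{i\in\mathcal D,\,j\le n}|X_j(T_i)^\top u_0|\le C\sqrt{s\log n/n}\le C\eta.\tag{D.3}$$

*Step 2: $\beta^\circ$ is nearly stationary.* Let $\bar H$ be the average of $\nabla^2\mathcal L$ over the segment from $\beta^*$ to $\beta^\circ$. By (D.3), the risk-set weights change by a factor $1+O(\eta)$ along this segment. Hence $(1-C\eta)H\preceq\bar H\preceq(1+C\eta)H$, and (D.2) also holds for $\bar H$. Write

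$$\nabla\mathcal L(\beta^\circ)=g^1+g^2,\qquad g^1=-U/n+\Sigma u_0,\qquad g^2=(\bar H-\Sigma)u_0.$$

We have $g^1_S=0$. For $j\notin S$, $g_j^1=-w^\top U/n$ with $w=e_j-\Sigma_{SS}^{-1}\Sigma_{Sj}$. This vector is $(s+1)$-sparse and satisfies $w^\top\Sigma w\le\Sigma_{jj}\le1$. Thus $\|w\|_1\le C\sqrt s$ and $w^\top Hw\le2$. Lemma 1(iii) with $x=2\log p$ gives
$$\|g^1\|_\infty\le\{6+o(1)\}\lambda_n\le\lambda/8.$$

By (D.2) for $\bar H$, any $s$ entries of $g^2$ have Euclidean norm at most $C\eta\|u_0\|_2=o_P(\lambda\sqrt s)$. In particular, all but the $s$ largest entries of $|g^2|$ are below $\lambda/8$. The first two terms of $E$ are therefore at most $C\eta\|u_0\|_2$.

*Step 3: conclusion.* Apply Lemma 1(iii) to $w=\Sigma_{SS}^{-1}e_j$ for $j\in S$, with $V=2/\mu$. This gives $\|u_0\|_\infty\le\lambda/\sqrt\mu\le a\lambda$, so $p'_\lambda(|\beta_j^\circ|)=0$ on $S$. Lemma 4 now yields

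$$\|\hat\beta^m-\beta^\circ\|_2\le CK\big(\eta\|u_0\|_2+\sqrt s/n\big)=o_P(\sqrt{s/n}).\qquad∎$$

## Appendix E. Proof of Theorem 5

We construct covariates bounded by 4. Dividing them by 4 and multiplying the coefficients by 4 gives Condition 1 and changes only constants.

**The model.** Let $d=s/2$, and split $S$ into blocks $I$ and $J$ of size $d$. Let $\Pi$ subtract the mean from a vector in $\mathbb R^d$. Each subject has three independent ingredients: a uniform sign vector $\varepsilon\in\{\pm1\}^p$, a uniform sign $\zeta$, and a Bernoulli variable $\xi$ with mean $1/d$. Set

$$X(t)=\begin{cases}\Pi\varepsilon_I,&t\le1,\\ \xi\mathbf 1_S+\Pi\varepsilon_J+\zeta\mathbf 1_J/\sqrt d+\varepsilon_{S^c},&t>1.\end{cases}$$

The baseline hazard is one, and all survivors are censored at time 2. For a small constant $c_0\le1$, let

$$\beta^*=b(\mathbf 1_I-\mathbf 1_J),\qquad b=c_0\min\{d\lambda_n^2,\ d^{-1/2}\}.$$

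The assumptions say that $d\lambda_n^2\to0$ and $d\lambda_n\to\infty$, so $b/\lambda_n\to\infty$.

The linear predictor is zero up to time 1 and $-b\sqrt d\,\zeta$ afterwards. It is bounded by $c_0$, and the variables $(\varepsilon,\xi)$ are independent of $\zeta$ and the outcomes. With probability tending to one:

- each of the two periods contains at least $cn$ failures;
- at least $cn$ subjects with each sign of $\zeta$ are censored;
- at most $2n/d$ subjects have $\xi=1$.

Averaging first over $(\varepsilon,\xi)$ gives

$$u^\top\Sigma u=a_1\|\Pi u_I\|_2^2+a_2\Big\{\|\Pi u_J\|_2^2+\|u_{S^c}\|_2^2+\frac{d-1}{d^2}(\mathbf 1_S^\top u)^2\Big\}+\frac{a_3}d(\mathbf 1_J^\top u)^2.$$

Here $a_1$ and $a_2$ are the means of $n^{-1}\int(1-\sum_i\pi_i^2)\,d\bar N$ over the two periods, and $a_3$ is the mean of $n^{-1}\int_1^2\operatorname{Var}_\pi(\zeta)\,d\bar N$. All three lie in $[c,1]$, so the eigenvalues of $\Sigma$ lie in $[c,C]$.

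Write $\mathcal L=\mathcal L_1+\mathcal L_2$ according to the period of failure. The conclusions of Steps 1 and 2 hold with probability tending to one, with constants that do not depend on $c_0$.

**Step 1: the first period offers little gain.** We have $\mathcal L_1(\beta)=\Psi(\Pi\beta_I)$, where $\Psi$ is the first-period loss with covariates $\varepsilon_I$. The true coefficient for $\Psi$ is zero, so $\mathbb E\|\nabla\Psi(0)\|_2^2\le d/n$.

Pair off the censored subjects, who belong to every risk set. By the Paley–Zygmund inequality, $|\theta^\top(\varepsilon_I-\varepsilon'_I)|\ge\|\theta\|_2$ with probability at least $c$. These events form a class of VC dimension $O(d)=o(n)$. So, simultaneously for all $\theta$, a fixed positive fraction of the pairs satisfy this inequality.

By (A.1) and $\psi(y)\ge\min(y^2,1)/3$, it follows that

$$\Psi(\theta)\ge-\|\nabla\Psi(0)\|_2\|\theta\|_2+c\|\theta\|_2^2\qquad\text{for }\|\theta\|_2\le1.$$

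The right side is positive on the unit sphere. Convexity then gives

$$-\inf\mathcal L_1=O_P(d/n)=o_P(d\lambda_n^2).\tag{E.1}$$

**Step 2: noise covariates offer a large gain.** Write $\mathcal L_2(\beta)=\Phi(z)$, where $z\in\mathbb R^n$ lists the second-period linear predictors. The function $\Phi$ is convex and 2-Lipschitz in $\ell_\infty$. Moreover, $v^\top\nabla^2\Phi(z)v\le\|v\|_\infty^2$ everywhere.

Let $\sigma_i=1$ if subject $i$ fails and $\sigma_i=-1$ otherwise. The counts above give $\langle\nabla\Phi(0),\sigma\rangle\le-c_1$ for a constant $c_1>0$. With $c_2=c_1^2/8$, we get $\Phi(c_1\sigma)\le-4c_2$.

Let $\varepsilon_{\cdot j}\in\{\pm1\}^n$ be the $j$th column of signs, and put

$$\mathcal T=\{j\notin S:\sigma^\top\varepsilon_{\cdot j}/n\ge c_3\lambda_n\}.$$

A mean of $n$ independent signs is at least $x\in[0,1/8]$ with probability at least $ce^{-Cnx^2}$. For a small constant $c_3$, this gives $|\mathcal T|\ge p^{0.8}\ge n^{1.6}$.

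Given $\sigma$ and $\mathcal T$, the selected columns are i.i.d. By symmetry their mean is $\vartheta\sigma$ for some $\vartheta\ge c_3\lambda_n$. By Hoeffding's inequality, their average is within $o(\lambda_n)$ of $\vartheta\sigma$ in $\ell_\infty$. Deleting at most $2n$ columns changes this average by $O(n^{-0.6})=o(\lambda_n)$. Hence every $\mathcal T'\subseteq\mathcal T$ that omits at most $2n$ indices satisfies

$$\mathcal L_2(\gamma)\le-3c_2,\qquad\text{where }\gamma=\frac{c_1}{\vartheta|\mathcal T'|}\mathbf 1_{\mathcal T'}.\tag{E.2}$$

Setting the first-period covariates to zero does not change the hazards, so (A.3) applies to $\mathcal L_2$ after rescaling. By convexity, $\mathcal L_2(\beta)\ge-2c_0-C\lambda_n\|\beta-\beta^*\|_1$. For small $c_0$ we conclude that

$$\mathcal L_2(\beta)\ge-c_2\quad\text{whenever }\|\beta-\beta^*\|_1\le c_0/\lambda_n.\tag{E.3}$$

**Step 3: exchanging signal for noise.** Fix data satisfying the preceding conclusions. Suppose that

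$$\|\beta-\beta^*\|_1\le c_0/\lambda_n,\qquad\|(\beta-\beta^*)_I\|_1\le db/4.\tag{E.4}$$

We construct a $\beta'$ with smaller loss and no larger penalty.

By (E.4), at least $k=\lfloor d/2\rfloor$ entries of $\beta_I$ are at least $b/2$, and $0\le\mathbf 1_I^\top\beta\le2db$. Let $\beta^0$ be $\beta$ with block $I$ set to zero. In the second period, this lowers the linear predictor by $\mathbf 1_I^\top\beta$ for subjects with $\xi=1$ and leaves the others unchanged. No risk-set sum increases, so

$$\mathcal L_2(\beta^0)\le\mathcal L_2(\beta)+(2/d)(2db)=\mathcal L_2(\beta)+4b.\tag{E.5}$$

Delete from $\mathcal T$ the indices with $|\beta_j|>b/4$. There are at most $4c_0/(b\lambda_n)\le n$ of them. Delete fewer than $k$ more, so that the remaining set $\mathcal T'$ splits into $k$ groups of equal size.

Choose one index uniformly from each group, independently. Let $\tilde\gamma$ equal $c_1/(\vartheta k)$ at the chosen indices and zero elsewhere. Its mean is the vector $\gamma$ in (E.2). Put

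$$\beta'=(1-\tau)\beta^0+\tau\tilde\gamma,\qquad\tau=c_3^2k\lambda_n^2/16=o(1).$$

The second-period predictor of $\beta'$ is its mean plus $k$ independent centered vectors, each of $\ell_\infty$ norm at most $2\tau c_1/(\vartheta k)$. Add them one at a time and use the bound on $\nabla^2\Phi$. Together with convexity, (E.2), (E.3) and (E.5), this gives

$$\mathbb E_{\tilde\gamma}\mathcal L_2(\beta')\le(1-\tau)\mathcal L_2(\beta^0)+\tau\mathcal L_2(\gamma)+\frac{2\tau^2c_1^2}{\vartheta^2k}\le\mathcal L_2(\beta)+4b-c_2\tau.$$

For small $c_0$, we have $4b\le c_2\tau/2$. Also, $\mathcal L_1(\beta')=0\le\mathcal L_1(\beta)+c_2\tau/4$ by (E.1). So some realization satisfies $\mathcal L(\beta')<\mathcal L(\beta)$.

At the chosen indices, $|\beta_j'|\le b/4+C\lambda_n\le b/2$. At all other indices $|\beta'_j|\le|\beta_j|$, and $\beta_I'=0$. Swap the $k$ chosen entries of $\beta'$ with $k$ positions of $I$ where $\beta_j\ge b/2$. The permuted vector is dominated entrywise by $\beta$ in absolute value. Thus $P(\beta')\le P(\beta)$ for every symmetric monotone $P$, and $\beta$ is not a global minimizer of $\mathcal L+P$.

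**Step 4: conclusion.** Every global minimizer violates one of the inequalities in (E.4). Since $db\le c_0\sqrt d\le c_0/\lambda_n$, its $\ell_1$ error is at least $db/4$.

If it violates the second inequality, its $\ell_2$ error is at least $b\sqrt d/4$. If it violates the first and has at most $\lambda_n^{-2}$ nonzero entries, its error has at most $2\lambda_n^{-2}$ nonzero entries. The $\ell_2$ error is then at least $c_0/\sqrt2\ge b\sqrt d/4$. Substituting the value of $b$ proves the theorem. ∎

## Appendix F. Proof of Proposition 2

Let $G$ denote the objective (2.3). Then $G(0)=0$ and $G\ge-\log n$. On the set $\{G\le0\}$, Cauchy–Schwarz gives
$$\frac1n\sum_{i\in\mathcal D}(\ell_i-\kappa)_+\le\sqrt{2\log n}.$$

We have $\|\nabla\ell_i\|_\infty\le2$ and $u^\top\nabla^2\ell_i\,u\le\|u\|_1^2$. Consider any unit $\ell_1$ ball centered in $\{G\le0\}$. On it, $\|\nabla\mathcal L_\kappa\|_\infty\le C\log n$, and $\nabla\mathcal L_\kappa$ is $Cp\log n$-Lipschitz in $\ell_2$.

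Let $\phi$ be a sufficiently large multiple of $p\log n$. A proximal gradient step $h$ with step size $1/\phi$, taken from $\{G\le0\}$, then has $\|h\|_1\le1$. It therefore lowers $G$ by at least $\phi\|h\|_2^2/2$. At the new point, $G$ has a subgradient of norm at most $2\phi\|h\|_2$.

Each step after which the stopping rule fails thus lowers $G$ by at least $1/(8\phi n^2)$. There are at most $8\phi n^2\log n$ such steps. ∎
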